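# A Short Proof of Fast Saddle Evasion for the Nonconvex Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex Newton method of Paternain, Mokhtari, and Ribeiro preconditions the gradient with the absolute value of the Hessian and adds Gaussian noise near saddle points. Their main theorem bounds the number of iterations needed to find a local minimum to accuracy $\varepsilon$ with probability $1-p$. We give a short proof built on one inequality, applied first to gradients and then to the difference of two trajectories. The algorithm is unchanged, three of the four restrictions on $\varepsilon$ are removed, and the iteration bound is no larger than the original one. The price of confidence is the additive term $15\ln(1/p)$. We make explicit a hypothesis that the original proof uses tacitly, and we correct its bound on the number of saddles. Examples show that both statements need repair.

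## 1. Introduction

A descent method for a nonconvex function has to get past saddle points, and for gradient descent the time this takes grows with the condition number of the saddle. Paternain, Mokhtari, and Ribeiro [10] showed that their nonconvex Newton (NCN) method does not have this weakness. It leaves nondegenerate saddles at an exponential rate with base $3/2$. It reaches a local minimum in a number of iterations that is logarithmic in the accuracy and in the failure probability.

The proof in [10] is organized around a favorable region near each saddle. It shows that iterates in this region escape and that the others approach the saddle quadratically. It then estimates the chance that noise lands in the region, shows that noise is needed in only one visit to each saddle, and divides the failure probability among the saddles. This takes eleven auxiliary results.

This paper replaces these arguments by one inequality. Let $P$ be the orthogonal projector onto the negative eigenspace of the Hessian at a critical point, and put

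$$\varphi(w)=\|Pw\|-\|(I-P)w\|.$$

Near the critical point, an NCN step that changes $w$ into $w^+$ satisfies

$$\varphi(w^+)\ \ge\ \varphi(w)+\tfrac34\|w\| \tag{1}$$

for two choices of $w$.

**(i)** If $w$ is the gradient, (1) says that negative values of $\varphi$ shrink geometrically and positive values grow geometrically. This bounds the time spent near a saddle, wherever the iterates enter (Proposition 3.4).

**(ii)** If $w$ is the difference of two trajectories, (1) says that the points which fall back to the saddle after $t$ steps form a set of width proportional to $(4/7)^t$. This bounds the probability and the duration of a failed perturbation together (Proposition 3.5).

Adding up the decrease of the objective then gives the main theorem (Theorem 2.3).

The theorem printed in [10] cannot be proved word for word. Its proof takes for granted that a point with small gradient is near a nondegenerate critical point, and the conclusion is false without this. Its bound on the number of saddles also has two constants interchanged. Section 2.1 compares the statements, and Section 2.2 gives the counterexamples.

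### 1.1. Related work

Replacing Hessian eigenvalues by their absolute values is discussed in [9] and was popularized in [3]. Later variants come with asymptotic saddle avoidance [12] or with an $O(\varepsilon^{-3/2})$ complexity bound [11]. Bounds at most logarithmic in $1/\varepsilon$ are known for trust-region methods under landscape assumptions similar to ours [4, 5]. These works treat other algorithms, and we know of no second proof of the theorem of [10].

Several ingredients below are borrowed. The function $\varphi$ expresses the cone condition of hyperbolic dynamics [8, Section 6.2]. Comparing two trajectories to show that the bad perturbations form a thin set is the idea of Jin et al. [7], who used it for gradient descent. The line search estimates are classical [1, Section 9.5]. From [10] we keep the doubling of the unstable part of the gradient, of which (7) is a sharper form, and the idea of limiting repeated visits by the decrease of the objective.

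## 2. Nonconvex Newton Method (NCN)

Let $f:\mathbb R^n\to\mathbb R$, and write $g=\nabla f$ and $H=\nabla^2f$. Norms are Euclidean or spectral. Fix $m>0$, $\alpha\in(0,1/2)$ and $\beta\in(0,1)$.

**Definition 2.1 (NCN step).** For a symmetric matrix $A$, let $|A|_m$ be obtained by replacing each eigenvalue $\lambda$ by $\max\{|\lambda|,m\}$. The NCN step from $x$ is $N(x)=x+\eta d$. Here $d=-|H(x)|_m^{-1}g(x)$, and $\eta$ is the largest of $1,\beta,\beta^2,\dots$ with

$$f(x+\eta d)\le f(x)+\alpha\eta\, g(x)^\top d.$$

Let $M$ be a Lipschitz constant of $g$. For an accuracy $\varepsilon>0$, put

$$\sigma=2\varepsilon/m,\qquad \rho=(2\sqrt n\,M/m+1)\varepsilon=\varepsilon+M\sigma\sqrt n .$$

**Algorithm 1** (Algorithm 2 of [10]). Start at $x=x_0$. While $\|g(x)\|>\varepsilon$ or $H(x)$ has a negative eigenvalue, repeat:

1. Set $x\leftarrow N(x)$.
2. If $\|g(x)\|\le\varepsilon$ and $H(x)$ has a negative eigenvalue:
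   - (a) Draw $X\sim\mathcal N(0,\sigma^2I)$ until $\|g(x+X)\|\le\rho$, and set $x\leftarrow x+X$.
   - (b) If now $\|g(x)\|\le\varepsilon$, set $x\leftarrow N(N(x))$.

Every application of $N$ counts as an iteration. Line 2(a) is called a *perturbation*.

### 2.1. Convergence of NCN to local minima

As in [10], let $\delta=(m^2/L)\min\{1-2\alpha,\,1/5\}$, with $L$ from the first assumption below.

**Assumption 1.** The function $f$ is twice continuously differentiable, $g$ is $M$-Lipschitz, and $H$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ has a global minimizer $x^*$.

**Assumption 3.** At every critical point, all eigenvalues of $H$ exceed a constant $\xi>0$ in absolute value.

**Assumption 4.** Every $x$ with $\|g(x)\|<\delta/2$ is within distance $m/L$ of a critical point.

A *saddle* is any critical point that is not a local minimum. Local maxima are thus included, and [10, Lemma A.2] likewise applies the eigenvalue bound to all critical points.

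Assumption 4 is the tacit hypothesis, used in the proof of [10, Theorem 3.2]. It is called the strong gradient property in [4]. It holds for all small $m$ if $\|g\|$ is bounded away from zero outside a compact set. Indeed, $\|g(x)\|\ge\xi\|x-z\|/2$ within distance $\xi/L$ of a critical point $z$, and elsewhere $\|g\|$ then has a positive lower bound.

Define the *cell* of a critical point $z$ by

$$C_z=\{x:\ \|x-z\|\le m/L,\ \|g(x)\|<\delta/2\},$$

and let $S$ be the number of saddles whose cells the algorithm visits. With $\Delta=f(x_0)-f(x^*)$, the constants of [10] are

$$K_1=1+\log_{3/2}\frac{\delta}{2\varepsilon},\qquad K_2=\frac{4M^2\Delta}{\alpha\beta m\delta^2},\qquad K_3=\log_2\log_2\frac{2m^2}{5L\varepsilon}.$$

The next two theorems correspond to those with the same numbers in [10].

**Theorem 2.2.** *Let Assumptions 1 and 3 hold, with $m<\xi/2$. Let $z$ be a saddle and $P$ the projector onto the negative eigenspace of $H(z)$. Suppose that $\|x_0-z\|\le m/L$, $\|g(x_0)\|\le\delta/2$, and*

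$$\|Pg(x_0)\|\ge\max\Big\{\frac{5L}{2m^2}\|g(x_0)\|^2,\ \varepsilon\Big\}.$$

*Then $\|g(N^k(x_0))\|\ge\delta/2$ for some $k\le K_1$.*

**Theorem 2.3.** *Let Assumptions 1–4 hold, with $m<\xi/2$. Let $p\in(0,1)$ and*

$$\varepsilon<\sqrt{\frac{\alpha\beta\,(m/M)^3(\delta/2)^2}{1+(2\sqrt n\,M/m+1)^2}}. \tag{2}$$

*With probability at least $1-p$, Algorithm 1 stops at a point with $\|g\|\le\varepsilon$ and $H\succ0$ after at most*

$$K^*=K_1\min\{6(M/m)^2S,\ 4K_2\}+K_2+K_3+15\ln(1/p) \tag{3}$$

*iterations, and $S\le K_2+\ln(1/p)$. The last term of (3) can be omitted if $S=0$.*

In particular, $O(\log(1/\varepsilon))+15\ln(1/p)$ iterations suffice.

**Comparison with the original statement.** Condition (2) is the last of the four restrictions in [10, (16)]. The iteration bound there is

$$K=STK_1+(ST+1)K_2+K_3+SK_4,$$

where $T=2(M/m)^3/(\alpha\beta)+\alpha\beta$ and

$$K_4=\Big(1+\frac{\ln(S/p)}{\ln(1/(1-q))}\Big)\Big[\log_2\log_2\frac{5L}{2m^2\varepsilon}+\log_{3/2}2+1\Big].$$

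Here $q<0.3174$ is the explicit success probability in [10, (14)].

Under the restrictions of [10] we have $K^*\le K$. This is immediate for $S=0$, so let $S\ge1$. Since $M>\xi>2m$, we have $T>8(M/m)^2$, which handles the first term of (3). The restriction $\varepsilon<L/(5(2M\sqrt n+m)^2)$ of [10] gives $5L/(2m^2\varepsilon)>312$. The bracket in $K_4$ therefore exceeds $5.75$, and $K_4\ge(5.75/0.382)\ln(1/p)\ge15\ln(1/p)$.

The bound on $S$ printed in [10, (18)] is $\bar S=(m/M)^3K_2$. It is false in general, and exchanging $m$ and $M$ in its printed form gives $K_2$. Our extra term $\ln(1/p)$ allows for perturbations that land in another cell, which [10] does not consider. If none occurs, the proof gives $S\le K_2$. The inequality $K^*\le K$ also holds with $K$ evaluated at $\bar S$, provided $\bar S\ge1$, because $\bar ST>4K_2$. Finally, we write $\|g\|\le\varepsilon$ where [10] has a strict inequality, to match the stopping test.

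### 2.2. Two illustrative examples

*Assumption 4 cannot be dropped.* The function $f(x)=x/(1+x^2)$ on $\mathbb R$ has bounded derivatives and two nondegenerate critical points, the global minimizer $-1$ and the maximizer $1$. It satisfies all the assumptions listed in [10]. For $x\ge2$ we have $f''(x)>0$ and $1/(4x^2)\le-f'(x)\le1$. From $x_0=2$, the algorithm is never perturbed and moves right by at most $1/m$ per step. It cannot stop before $x\ge1/(2\sqrt\varepsilon)$. It thus needs $\Omega(\varepsilon^{-1/2})$ iterations, whereas $K=O(\log(1/\varepsilon))$.

*The bound $S\le\bar S$ fails.* Take $f(s,t)=s^2/2+2\cos s+Mt^2/2$ with $M\ge3$, and start at the saddle $(0,0)$. Assumptions 1–4 hold with $L$, $\xi$ and a small $m$ that do not depend on $M$. The gap $\Delta$ does not depend on $M$ either. Hence $\bar S\to0$ as $M\to\infty$, although $S\ge1$.

## 3. Convergence Analysis

Replace $f$ by $(L^2/m^3)f(mx/L)$ and $\varepsilon$ by $L\varepsilon/m^2$. This rescales the runs of the algorithm and preserves the hypotheses and the numbers $M/m,K_1,K_2,K_3,S$. We may therefore assume that $m=L=1$, so that $M>\xi>2$. Put

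$$r=\delta/2\le0.1,\qquad \mu=1.9,\qquad a=r^2/M,\qquad D=\alpha\beta r^2/M^2 .$$

Then $D<a/4$ and $K_2=\Delta/D$. The first two lemmas are routine consequences of Taylor's formula and are proved in the appendices.

**Lemma 3.1.** *An NCN step never increases $f$. If $\|g(x)\|\ge r$, it decreases $f$ by at least $D$. If $\|g(x)\|\le3r$, it has $\eta=1$ and decreases $f$ by at least $0.45\|g(x)\|^2/M$.*

**Lemma 3.2.** *Distinct cells are disjoint. For $x\in C_z$,*

$$\|x-z\|\le\|g(x)\|/\mu,\qquad |f(x)-f(z)|\le M\|g(x)\|^2/7. \tag{4}$$

*The eigenvalues of $H(x)$ are at least $\mu$ in absolute value and have the same signs as those of $H(z)$. Moreover,*

$$N(x)=x-|H(x)|^{-1}g(x), \tag{5}$$

*and $N(x)\in C_z$ unless $\|g(N(x))\|\ge r$.*

For a quadratic function, (5) multiplies both gradients and differences of points by $2P$. The next theorem shows that this is nearly true in every cell.

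**Theorem 3.3.** *Let $z$ be a critical point, $P$ the projector onto the negative eigenspace of $H(z)$, and $x,y\in C_z$. Then*

$$\|N(x)-N(y)-2P(x-y)\|\le\tfrac18\|x-y\|, \tag{6}$$

$$\|g(N(x))-2Pg(x)\|\le\tfrac12\|g(x)\|^2. \tag{7}$$

*Consequently, (1) holds for $(w,w^+)=(x-y,\ N(x)-N(y))$ and for $(w,w^+)=(g(x),\ g(N(x)))$.*

*Proof.* Let $A,B$ be symmetric with no eigenvalue in $(-\mu,\mu)$. Diagonalization gives the standard formula [6, Chapter 5]

$$\operatorname{sgn}A=\frac2\pi\int_0^\infty\operatorname{Re}\,(A+itI)^{-1}\,dt .$$

The resolvent identity gives $\|(A+itI)^{-1}-(B+itI)^{-1}\|\le\|A-B\|/(\mu^2+t^2)$. Integrating, and then using $|A|^{-1}=(\operatorname{sgn}A)A^{-1}$, we get

$$\|\operatorname{sgn}A-\operatorname{sgn}B\|\le\frac{\|A-B\|}{\mu},\qquad \big\||A|^{-1}-|B|^{-1}\big\|\le\frac{2\|A-B\|}{\mu^2}.$$

Now let $A=H(x)$, $B=H(y)$ and $E=I-\operatorname{sgn}A-2P=\operatorname{sgn}H(z)-\operatorname{sgn}A$. By (4), $\|E\|\le\|g(x)\|/\mu^2$. With $w=x-y$, formula (5) gives

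$$N(x)-N(y)-2Pw=Ew-|A|^{-1}\big(g(x)-g(y)-Aw\big)-\big(|A|^{-1}-|B|^{-1}\big)g(y).$$

The three terms have norms at most $r\|w\|/\mu^2$, $\|w\|^2/(2\mu)$ and $2r\|w\|/\mu^2$. Since $\|w\|\le2r/\mu$, their sum is at most $4r\|w\|/\mu^2\le\|w\|/8$. This proves (6).

Next, Taylor's formula gives $g(N(x))=(I-\operatorname{sgn}A)g(x)+e$ with $\|e\|\le\|g(x)\|^2/(2\mu^2)$. The left side of (7) is therefore $\|Eg(x)+e\|\le3\|g(x)\|^2/(2\mu^2)$, which proves (7).

In both cases $\|w^+-2Pw\|\le\|w\|/8$. Since $\varphi$ is $2$-Lipschitz and $\varphi(2Pw)=2\|Pw\|\ge\varphi(w)+\|w\|$, inequality (1) follows. ∎

Note that $|\varphi(w)|\le\|w\|$. Thus (1) multiplies a positive value of $\varphi$ by at least $7/4$.

*Proof of Theorem 2.2.* Put $g_k=g(N^k(x_0))$. We may assume that $\|g_0\|<r$. By (7), $\varphi(g_1)\ge2\|Pg_0\|-\|g_0\|^2\ge\frac85\varepsilon$. If $\|g_0\|,\dots,\|g_{k-1}\|<r$, the corresponding points lie in $C_z$, so (1) gives $\|g_k\|\ge\varphi(g_k)\ge(3/2)^k\varepsilon$. This is at least $r$ for $k=\lceil\log_{3/2}(r/\varepsilon)\rceil\le K_1$. ∎

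From now on we work under the hypotheses of Theorem 2.3. Condition (2) reads

$$M(\varepsilon^2+\rho^2)<D. \tag{8}$$

It gives $r^2>2M^3\rho^2\ge2M^3(2M+1)^2\varepsilon^2>25M^4\varepsilon^2$. Hence $r/\varepsilon>5M^2>20$, and so $8.38<K_1<r/(2\varepsilon)$. Since $\sigma=2\varepsilon$ and $M\sigma\sqrt n<\rho$, we obtain

$$\rho<r/4,\qquad \sigma\sqrt n<1/80,\qquad M\sigma^2<\min\{D,\ 0.4a/K_1\}. \tag{9}$$

The perturbations cut a run into *rounds*, each made of NCN steps only. A step is *outer* if it starts where $\|g\|\ge r$. By Assumption 4, every other step starts in a cell. A *stay* is a maximal sequence of consecutive steps of one round that start in the same cell. By Lemma 3.2, a stay can end only with its round or with an *exit*, that is, a step from the cell to a point where $\|g\|\ge r$.

**Proposition 3.4.** *Every stay has at most $2K_1$ steps. A stay in the cell of a local minimum has at most $K_3$ steps and ends the run.*

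*Proof.* All steps of a round after the first three start where $\|g\|>\varepsilon$. Discard the first three steps of the stay. At the starting points of the others, the values $\varphi_k$ of $\varphi(g)$ lie in $(-r,r)$, and (1) gives

$$\varphi_{k+1}\ge\varphi_k+\tfrac34\max\{|\varphi_k|,\varepsilon\}.$$

At most $1+\log_4(r/\varepsilon)$ of these values lie in $(-r,-\varepsilon]$, at most three in $(-\varepsilon,\varepsilon)$, and at most $1+\log_{7/4}(r/\varepsilon)$ in $[\varepsilon,r)$. The stay thus has at most $8+2.6\ln(r/\varepsilon)$ steps. This is at most $2K_1$ because $r/\varepsilon>20$.

At a local minimum $P=0$. By (7), the values $b_k$ of $\frac52\|g\|$ along the stay satisfy $b_0<1/4$ and $b_{k+1}\le b_k^2$. So there is no exit, and there is no perturbation because $H\succ0$. A $k$th step with $k\ge3$ is taken only if $\frac52\varepsilon<b_{k-1}<2^{-2^k}$, which forces $k<K_3$. Since $K_3>2$, the claim follows. ∎

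Every round is therefore finite, since Lemma 3.1 and Assumption 2 allow it only finitely many outer steps.

Consider a perturbation at a point $x\in C_z$, where $z$ is necessarily a saddle. The round that starts at $x+X$ is *far* if $x+X\notin C_z$, *returning* if all its points lie in $C_z$, and *escaping* otherwise. An escaping round contains an exit. In a far round $\|g(x+X)\|\le\rho<r$, so $\|x+X-z\|>1$ and, by (4), $\|X\|>0.99$. Give the round the score

$$Y=\begin{cases}\text{its number of steps}&\text{if it is returning,}\\ -2K_1&\text{if it is escaping,}\\ 7\|X\|^2/\sigma^2&\text{if it is far.}\end{cases}$$

**Proposition 3.5.** *Conditionally on the run before the perturbation, $\mathbb E\,e^{Y/15}\le1$.*

*Proof.* Every draw with $\|X\|\le\sigma\sqrt n$ is accepted. The median of a chi-squared variable $\chi_n^2$ is less than its mean $n$ [2]. The density of the accepted draw is therefore at most twice the Gaussian density.

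Fix a unit vector $v$ in the range of $P$. Suppose that $y$ and $y+sv$ both start returning rounds with $t$ steps, where necessarily $t\ge1$. Both rounds end in $C_z$ with $\|g\|\le\varepsilon$. Since $\varphi(sv)=|s|$, inequalities (1) and (4) give

$$(7/4)^t|s|\le\|N^t(y+sv)-N^t(y)\|\le2\varepsilon/\mu=\sigma/\mu .$$

So on each line parallel to $v$, such starting points form a set of diameter at most $(4/7)^t\sigma/\mu$. The Gaussian coordinate along $v$ is independent of the others and has density at most $1/(\sigma\sqrt{2\pi})$. A returning round with $t$ steps thus has probability at most

$$\frac{2\,(4/7)^t}{\mu\sqrt{2\pi}}\le0.42\,(4/7)^t.$$

Returning rounds contribute at most $0.42\sum_{t\ge1}(4e^{1/15}/7)^t<0.66$ to the expectation. Escaping rounds contribute at most $e^{-2K_1/15}<0.33$. A far round has $\|X\|^2/\sigma^2>6000n$ by (9), so far rounds contribute at most

$$2e^{-100n}\,\mathbb E\,e^{29\chi_n^2/60}=2e^{-100n}\,30^{n/2}<0.01.$$

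The three contributions add up to less than $1$. ∎

*Proof of Theorem 2.3.* Let $Y_j$ be the score of the round after the $j$th perturbation, or $0$ if there is none. By Proposition 3.5, $\exp((Y_1+\dots+Y_j)/15)$ is a nonnegative supermartingale that starts at $1$. Ville's inequality [13] says that such a process ever exceeds $1/p$ with probability at most $p$. We work on the event that it does not. The rest of the proof is deterministic.

Take any finite initial sequence of rounds. Let it contain $G$ outer steps, $V$ exits, $F$ far rounds, and $R$ steps in returning rounds. Let $Z$ be the sum of $\|X\|^2/\sigma^2$ over its far rounds. There are at most $V$ escaping rounds, so

$$R+7Z\le15\ln(1/p)+2K_1V. \tag{10}$$

*Increase of the objective.* Delete the returning rounds, which contain no exits and no outer steps. In what remains, $f$ can increase only between the last point $x$ of one round and the first point $x'+X$ of the next. Here $x$ and $x'$ lie in the same cell $C_z$ and have $\|g\|\le\varepsilon$. If the next round is escaping, (4) and (8) bound the increase by $M(\varepsilon^2+\rho^2)/7<0.05a$. If it is far, the increase is at most

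$$\tfrac M2\big((\|X\|+\varepsilon)^2+\varepsilon^2\big)\le M\|X\|^2-a,$$

because $\|X\|>0.99$ and $\varepsilon,a<0.01$. The total increase $U$ therefore satisfies

$$U\le0.05aV+M\sigma^2Z-aF. \tag{11}$$

*Decrease of the objective.* By (7), an exit ends where $r\le\|g\|\le3r$. By Lemma 3.1, the outer step that follows it decreases $f$ by at least $0.45a$, and every other outer step decreases $f$ by at least $D$. Hence

$$D(G-V)+0.45aV\le\Delta+U. \tag{12}$$

To bring in $S$, let $J$ be the union of the intervals $[f(z)-Mr^2/7-0.45a,\ f(z)+Mr^2/7]$ over the visited saddles. Each interval has length at most $0.4aM^2$. Let $\psi(x)$ be the measure of $J\cap(-\infty,f(x)]$. This quantity lies in $[0,\,0.4aM^2S]$, and its total increase is at most $U$. By (4), it drops by at least $0.45a$ over each exit and the following step. Hence

$$0.45aV\le0.4aM^2S+U. \tag{13}$$

Insert (11) into (12) and (13), and use (9), $\Delta=K_2D$ and $D<a/4$. This gives

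$$G\le K_2+Z,\qquad V+F\le\Gamma+Z/K_1,\qquad\text{where }\ \Gamma=\min\{M^2S,\ \tfrac58K_2\}. \tag{14}$$

*Number of iterations.* At most $V+F+1$ rounds remain after the deletion. Each stay ends with an exit or with its round, so these rounds contain at most $2V+F+1$ stays. By Proposition 3.4, (10) and (14), the total number of steps, including the deleted ones, is at most

$$G+R+2K_1(2V+F)+2K_1\ \le\ 6K_1\Gamma+K_2+15\ln(1/p)+2K_1. \tag{15}$$

Since $\Gamma\le K_2$, this is bounded independently of the number of rounds taken. Every round after the first contains a step, so the algorithm stops. Its output has $\|g\|\le\varepsilon$ and $H\succeq0$. By Assumption 4 and Lemma 3.2, the output lies in the cell of a local minimum and has $H\succ0$.

Now apply the count to the whole run. The stay that ends the last round, if there is one, has at most $K_3$ steps. The final term $2K_1$ in (15) can thus be replaced by $K_3$, which gives (3). If $S=0$, then $R=V=F=Z=0$ and the count is at most $K_2+K_3$.

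Finally, the cell of each visited saddle is left by an exit or by the perturbation that starts a far round, so $S\le V+F$. By (10) and (14),

$$V+F\le\tfrac58K_2+\tfrac27V+\frac{15}{7K_1}\ln(1/p).$$

Since $K_1>8$, this gives $S\le K_2+\ln(1/p)$. ∎

## 4. Conclusion

Near a nondegenerate critical point, the NCN step acts almost as $2P$ on both gradients and differences of points. The resulting inequality (1) controls the approach to a saddle, the escape from it, and the effect of noise. No favorable region has to be identified, and the three restrictions on $\varepsilon$ that served to reach it are not needed. Failed perturbations have geometrically decaying lengths, so the term $SK_4$ of [10], of order $S\log(S/p)\log\log(1/\varepsilon)$, is replaced by $15\ln(1/p)$.

## Appendix A. Proof of Lemma 3.1

Write $g=g(x)$, $H=H(x)$ and $\lambda^2=-g^\top d=d^\top|H|_1d$. The eigenvalues of $|H|_1$ lie in $[1,M]$, and $H\preceq|H|_1$. Therefore

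$$\lambda^2\ge\|g\|^2/M,\qquad \|d\|^2\le\lambda^2,\qquad \|d\|\le\|g\|,\qquad d^\top Hd\le\lambda^2 .$$

The Lipschitz bound on $g$ gives $f(x+\eta d)\le f(x)-\eta\lambda^2(1-M\eta/2)$, so every $\eta\le1/M$ passes the line search test. The chosen $\eta$ is then at least $\beta/M$, and $f$ decreases by at least $\alpha\beta\|g\|^2/M^2$. This proves the first two claims.

The Lipschitz bound on $H$ gives

$$f(x+d)\le f(x)-\lambda^2+\tfrac12\lambda^2+\tfrac16\|d\|^3\le f(x)-\big(\tfrac12-\tfrac16\|g\|\big)\lambda^2 .$$

If $\|g\|\le3r$, the last factor in parentheses is at least $\frac12-\frac\delta4\ge\max\{\alpha,0.45\}$. This proves the third claim. ∎

## Appendix B. Proof of Lemma 3.2

Let $u=\|x-z\|\le1$. Taylor's formula at $z$ gives $\|g(x)\|\ge(2-u/2)u$. This first shows that $u\le\frac23\|g(x)\|<1/15$, and then that $\|g(x)\|\ge\mu u$. Since $|f(x)-f(z)|\le Mu^2/2$ and $2\mu^2>7$, we obtain (4).

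By Weyl's inequality, corresponding eigenvalues of $H(x)$ and $H(z)$ differ by at most $u<1/15$. This proves the claim about eigenvalues and shows that the truncation in $|H(x)|_1$ is inactive. Lemma 3.1 then gives (5). Hence $\|N(x)-z\|\le2r/\mu<1$, so $N(x)\in C_z$ unless $\|g(N(x))\|\ge r$.

If $C_z$ and $C_{z'}$ meet, then $\|z-z'\|<2/15$. Thus $z'\in C_z$, and (4) gives $z'=z$. ∎
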